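# The Optimal Guarantee for Learning Labels under an Unknown Abstention Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an efficient Bayesian active learner can be guaranteed to learn about the labels when the labeler abstains at an unknown rate. Nguyen, Ho, Xu, Dinh and Nguyen gave $(1-\frac1e)$-approximations for a utility that also rewards learning the abstention pattern. We show that this constant cannot be extended to the labels alone, and we find its replacement. Suppose that all response probabilities lie in $[\alpha,\beta]$ with $\alpha>0$, that the budget is $N$, and that there are at most $N^\theta$ abstention hypotheses. Unless NP = RP, the best polynomial-time ratio is $1-\frac1e$ for $\theta<1$ and $1-e^{-\alpha/\beta}$ for $\theta>1$. This holds in both the average and the worst case, for explicitly listed priors. The second ratio is reached without estimating the abstention rate at all.

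## 1. Introduction

This paper concerns active learning from a labeler who may decline to answer, with every refusal charged to the budget. Nguyen et al. [1] place a prior on the unknown abstention rate and learn it together with the classifier. Their two greedy algorithms, the BALAF algorithms, come with $(1-\frac1e)$ guarantees for reducing a *joint* version space of labelings and abstention patterns.

A learner usually wants the labels, and studies the labeler only to obtain more of them. The natural strengthening of [1] is therefore the same guarantee for the version space of labelings alone. Whether this is possible depends on which of two situations the learner faces.

*Few kinds of labelers:* A crowdsourcing platform may have a short list of worker profiles. A small part of the budget then suffices to estimate the current worker's rate, and we show that $1-\frac1e$ can be approached.

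*Many kinds of labelers:* The list may be longer than the budget. If all response probabilities lie in $[\alpha,\beta]$, a standard argument shows that ignoring the abstention rate gives the average-case ratio $1-e^{-\alpha/\beta}$. One would hope to do better by learning the rate, at least when the benchmark must learn it too.

Our main result is that no polynomial-time algorithm does better, once there are $N^\theta$ profiles for any $\theta>1$. For example, if the labeler never abstains with probability above one half, the optimal ratio falls from $0.632$ to $0.393$. Recovering $1-\frac1e$ requires $\beta/\alpha$ times the budget. Without a bound on the abstention rate, no constant ratio is possible.

The obstacle is neither inference nor a lack of information. In our hard instances, posteriors can be computed exactly in polynomial time. When the underlying formula is satisfiable, a policy can learn the rates of all useful examples with an arbitrarily small fraction of its budget. The difficulty lies in choosing the queries that reveal them.

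## 2. Related Work

Without abstentions, the $(1-\frac1e)$ guarantees for version space reduction are due to [2, 3] in the average case and to [4] in the worst case. Our average-case greedy analysis is the approximate-greedy argument of [2]. Weighting a query by its estimated response probability is an established practice [5, 6]. Recently, [7] derived asymptotically risk-optimal designs for parametric abstention models. That work does not concern approximation ratios.

Ratios of the form $1-e^{-\gamma}$ arise from the adaptive submodularity ratio [8]. They are optimal for general $\gamma$-weakly submodular set functions in the value-oracle model [9]. That lower bound uses specially built functions hidden behind an oracle, and does not apply to version space reduction with explicit priors.

The closest lower bounds are for active search, where no efficient policy has a constant ratio if the prior is accessed through conditional marginals [10, 11]. There is also a polynomial inapproximability result for general adaptive maximization [2]. From these works we borrow the idea of clues that point to a hidden group of valuable examples. They do not give a threshold for probabilities bounded away from zero, where constant ratios exist. Explicit mixtures of product distributions, which is what our abstention priors are, were studied algorithmically for Pandora's box in [12].

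Our reduction combines Feige's coverage hardness [13], in the form given in [14], with Label Cover [15, 16]. The agreement argument for several provers follows [13]. Hiding a message by a random pad, at a signal level too low for decoding, is the principle of wiretap coding [17]. Our elimination procedure uses Scheffé-type pairwise tests [18]. To our knowledge, neither the threshold $1-e^{-\alpha/\beta}$ nor the transition in the number of abstention hypotheses was known.

## 3. Pool-Based Active Learning with an Unknown Abstention Rate

We use the model of [1]. An instance has a finite pool $\mathcal X$, a finite label set $\mathcal Y$, a budget $N\le|\mathcal X|$, and two independent priors. The true labeling $f\in\mathcal F=\mathcal Y^{\mathcal X}$ is drawn from a prior $q$. The abstention hypothesis $r:\mathcal X\to[0,1]$ is drawn from a prior on a finite class $\mathcal R$.

Given $r$, the bits $k(x)$ of the abstention pattern are independent, with $\mathbb P[k(x)=1]=r(x)$. We call $a_r(x)=1-r(x)$ the *response probability*. A query to $x$ costs one unit. It is *answered* with $f(x)$ if $k(x)=0$, and is refused otherwise.

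Feedback is persistent, so we assume that no policy repeats a query. Policies may be randomized and may stop early, and expectations include their coins. We write $A^\pi_{f,k}$ for the set of answered queries of a policy $\pi$.

Both priors are given explicitly, with rational entries. The class $\mathcal R$ is a weighted list of tables. The prior $q$ is a weighted list of probabilistic hypotheses, each of which labels the examples independently.

For rationals $0<\alpha\le\beta\le1$ and $\theta>0$, let $\mathcal I(\alpha,\beta,\theta)$ be the class of instances with
$$\alpha\le a_r(x)\le\beta\ \text{ for all } r,x,\qquad |\mathcal R|\le N^\theta .$$

## 4. The Label Utility and Its Optimal Ratio

Let $V(A,f)$ be the set of labelings that agree with $f$ on $A$. The *label utility* is
$$u(A,f)=1-q(V(A,f)).$$
Our two objectives are
$$L_{\rm avg}(\pi)=\mathbb E_{f,r,k}\,u(A^\pi_{f,k},f),\qquad L_{\rm worst}(\pi)=\min_{f\in\mathcal F,\ r\in\mathcal R}\ \mathbb E_{k\mid r}\,u(A^\pi_{f,k},f).$$
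The worst case keeps the expectation over $k$, since the pattern that refuses everything gives every policy utility zero. When the labeler never abstains, these reduce to the objectives of [1].

With abstentions, the guarantees of [1] say nothing about $u$. Take $N=1$ and a single abstention hypothesis. Let $x_1$ have a known label and $r(x_1)=\frac12$. Let $x_2$ have label probabilities $(0.6,0.4)$ and $r(x_2)=0$. Both BALAF criteria select $x_1$, whose label utility is zero.

(As written, the joint utility of [1] also credits withheld labels. It should be read as counting only observed feedback, which is what the proofs there analyze. Otherwise an example that is always refused and has a uniform label is worth $\frac12$, yet both criteria prefer an answered example of arbitrarily small positive value.)

Let $L^*_{\rm avg}$ and $L^*_{\rm worst}$ be the optimal values with budget $N$. These benchmarks know the priors but not $r$. A possibly randomized algorithm *achieves ratio $\rho$* for $L$ on a class if it runs in polynomial time and its policy has $L(\pi)\ge\rho L^*$ on all instances of the class with $N$ sufficiently large.

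**Theorem 4.1.** *Assume NP ≠ RP. For each of $L_{\rm avg}$ and $L_{\rm worst}$, the supremum of the ratios achievable on $\mathcal I(\alpha,\beta,\theta)$ with budget $N$ is*
$$1-\tfrac1e\quad\text{if }\theta<1,\qquad\qquad 1-e^{-\alpha/\beta}\quad\text{if }\theta>1 .$$

This follows from Theorems 5.2, 5.3 and 6.1 below.

## 5. Algorithms with Theoretical Guarantees

Fix a rational $\varepsilon\in(0,\frac1{100}]$. Both algorithms first choose weights $w(x)>0$ and then run a weighted greedy rule.

### 5.1. Choosing the Weights

Call $w$ *$\kappa$-accurate* if, for the true $r$, the smallest value of $a_r(x)/w(x)$ over unqueried examples is at least $\kappa$ times the largest.

*Uniform weights.* The choice $w\equiv1$ costs no queries and is $(\alpha/\beta)$-accurate.

*Learned weights.* Put $t=\lceil 2(\alpha\varepsilon)^{-2}\ln(|\mathcal R|N/(\alpha\varepsilon))\rceil$. Say that $r_1$ and $r_2$ *differ* at $x$ if $|r_1(x)-r_2(x)|>\alpha\varepsilon$. While two surviving hypotheses $r_1,r_2$ differ at $t$ or more unqueried examples, query $t$ of these and compute
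$$\sum_x \operatorname{sign}\big(r_1(x)-r_2(x)\big)\Big(k(x)-\frac{r_1(x)+r_2(x)}2\Big).$$
Discard $r_2$ if the sum is nonnegative, and discard $r_1$ otherwise. Afterwards, pick any survivor $\hat r$, query every remaining example at which it differs from another survivor, and set $w=a_{\hat r}$.

**Lemma 5.1.** *This procedure makes at most $|\mathcal R|t$ queries. For every true $r$, its weights are $(1-2\varepsilon)$-accurate with probability at least $1-\alpha\varepsilon/N$.*

For the rest of this section, either the weights are uniform and $\kappa=\alpha/\beta$, or they are learned, $|\mathcal R|t\le\varepsilon N$, and $\kappa=1-2\varepsilon$. The condition $|\mathcal R|t\le\varepsilon N$ holds for large $N$ whenever $|\mathcal R|=o(N/\log N)$, and in particular when $\theta<1$.

### 5.2. The Average-case Algorithm

Let $V$ be the current version space, and let $V_{x,y}$ consist of its members that give $x$ the label $y$. The algorithm repeatedly selects the unqueried example maximizing
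$$w(x)\,d_V(x),\qquad d_V(x)=q(V)-\sum_y\frac{q(V_{x,y})^2}{q(V)}. \tag{1}$$
With uniform weights, this is the maximum Gibbs error rule [3], which serves as a baseline in [1].

**Near-optimality Guarantee.** We allow the algorithm a larger budget than the benchmark.

**Theorem 5.2.** *For $c\ge1$, the average-case algorithm with budget $\lceil cN\rceil$ satisfies*
$$L_{\rm avg}(\pi)\ge(1-2\varepsilon)(1-e^{-c\kappa})\,L^*_{\rm avg}.$$

### 5.3. The Worst-case Algorithm

The usual worst-case argument evaluates the benchmark on a labeling chosen from the greedy history. Here that labeling would depend on $k$, whereas $L_{\rm worst}$ fixes it in advance. We add a preliminary batch that leaves at most two relevant labelings.

Let $m_V(x)=\min_y q(V\setminus V_{x,y})$, which is monotone in $V$. Fix a constant $D$ with $\mathbb P[\mathrm{Bin}(D,\alpha)\le1/\varepsilon]\le\alpha\varepsilon^2$.

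Consider an auxiliary procedure that starts from $V=\mathcal F$. While $q(V)>1/e$ and some example it has not queried has $m_V(x)>\varepsilon$, it queries the first such example and updates $V$. It aborts if it would exceed $D$ queries. Let $P$ be the set of all examples in its policy tree. At most two labels can leave mass above $1/e$, so each node has at most three nonterminal children and $|P|\le3^D$.

After choosing the weights, the algorithm queries all remaining members of $P$. Let $V$ be the version space defined by the answered members of $P$. Let $g$ be the labeling with $g(x)\in\arg\max_y q(V_{x,y})$, where ties are broken in a fixed order. For $\lceil(1-2\varepsilon)N\rceil$ further steps, the algorithm selects the unqueried example maximizing
$$w(x)\big[u(A\cup\{x\},g)-u(A,g)\big], \tag{2}$$
where $A$ is the set of examples answered so far.

**Near-optimality Guarantee.** The batch has constant size, so its cost is negligible.

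**Theorem 5.3.** *For $N\ge(3^D+1)/\varepsilon$, the worst-case algorithm makes at most $N$ queries and satisfies*
$$L_{\rm worst}(\pi)\ge(1-5\varepsilon)(1-e^{-\kappa})\,L^*_{\rm worst}.$$

The proofs, given in the Appendix, show that both guarantees hold even against a benchmark that is told $r$.

## 6. Matching Lower Bounds

The next theorem is our main result.

**Theorem 6.1.** *Fix rationals $0<\alpha\le\beta\le1$ and $c\ge1$. Consider algorithms with budget $\lceil cN\rceil$, for either objective, on instances with binary labels and response probabilities in $[\alpha,\beta]$.*

*(a) Unless NP = RP, no ratio above $1-e^{-c}$ is achievable, even when $|\mathcal R|=1$.*

*(b) Unless NP = RP, no ratio above $1-e^{-c\alpha/\beta}$ is achievable on $\mathcal I(\alpha,\beta,\theta)$, for any $\theta>1$.*

*(c) Suppose that 3-SAT on formulas of length $n$ has no randomized $2^{O(\sqrt n)}$-time algorithm. Then for every $\rho>1-e^{-c\alpha/\beta}$ there is a constant $d$ such that $\rho$ is not achievable even when $|\mathcal R|\le N(\log N)^d$.*

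Part (a) is a direct consequence of the hardness of maximum coverage. For parts (b) and (c), we copy a hard coverage instance into many groups of examples. One secret group is answered with probability $\beta$, and all others with probability $\alpha$. There are too many groups to search directly. The following proposition supplies clues that narrow the search only when a given formula is satisfiable.

**Proposition 6.2.** *Fix rationals $0<\alpha<\beta\le1$, $\varepsilon\in(0,1)$ and $C\ge1$. From a 3-CNF formula $\varphi$ of length $n$, one can compute in polynomial time integers $M,K_1\ge n$ and a set $\Omega$, with $M,K_1,|\Omega|\le\mathrm{poly}(n)$. For any integer $h\ge1$, one can then compute in time $\mathrm{poly}(n,h)$ a set of examples, called clues, and response probabilities $a_{s,\omega}(x)\in[\alpha,\beta]$ for $s\in[M]$ and $\omega\in\Omega$. With $K=K_1h^2$, they have the following properties.*

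*(i) If $\varphi$ is satisfiable, there is a fixed set of $K$ clues whose abstention feedback identifies $s$ with probability at least $1-\varepsilon$, for every $(s,\omega)$.*

*(ii) If $\varphi$ is unsatisfiable, fix any $s$ and any policy that queries at most $CK$ clues, and draw $\omega$ uniformly. The transcript, including the policy's coins, is within total variation distance $\varepsilon$ of the transcript obtained when every clue has response probability $(\alpha+\beta)/2$.*

The number of hypotheses does not depend on $h$. Increasing $h$ weakens each clue and raises the cost of reading the clues. This lets the budget approach the size of $\mathcal R$, which is why the lower bound reaches every $\theta>1$. Both proofs appear in the Appendix.

## 7. Conclusion

For the labels alone, the constant $1-\frac1e$ survives when there are somewhat fewer abstention hypotheses than queries. With somewhat more, the optimal constant is $1-e^{-\alpha/\beta}$, and no efficient way of learning the abstention rate improves it. Under the assumption of Theorem 6.1(c), the change occurs within polylogarithmic factors of $|\mathcal R|=N$.

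We have not determined the ratio at $|\mathcal R|=\Theta(N)$. Our lower bounds are for general explicit priors, and they leave open the logistic models used in the experiments of [1].

## Appendix A. Proofs

### A.1. Proof of Lemma 5.1

Each test costs $t$ queries and discards a hypothesis. The last stage costs fewer than $t$ queries per survivor. The total is at most $|\mathcal R|t$.

If the true $r$ takes part in a test, the mean of the sum exceeds $t\alpha\varepsilon/2$ in absolute value and favors $r$. By Hoeffding's inequality and a union bound, $r$ is ever discarded with probability at most $|\mathcal R|e^{-t\alpha^2\varepsilon^2/2}\le\alpha\varepsilon/N$.

If $r$ survives, then $|a_r(x)-w(x)|\le\alpha\varepsilon\le\varepsilon w(x)$ at every unqueried $x$. The accuracy is therefore at least $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. ∎

### A.2. Proof of Theorem 5.2

We first give the greedy argument of [2] in a form that covers both rules. Let $A_i$ be the set of answered examples after $i$ greedy steps, and let $\psi_i$ be the history at that time.

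**Lemma A.1.** *Fix $r$, a policy $\pi^*$ with budget $N$, and a history $\psi_0$ after which $w$ is $\kappa$-accurate. Consider either of two settings:*

- *rule (1), with $f\sim q$, $U_i=u(A_i,f)$ and $Z=u(A^{\pi^*}_{f,k},f)$;*
- *rule (2), with $g$ determined by $\psi_0$, $U_i=u(A_i,g)$ and $Z=u(A^{\pi^*}_{g,k},g)$.*

*After $N'$ greedy steps,*
$$\mathbb E[U_{N'}\mid\psi_0]\ge U_0+(1-e^{-\kappa N'/N})\big(\mathbb E[Z\mid\psi_0]-U_0\big)_+ .$$

*Proof.* Let $\Delta_i(x)$ be the factor multiplying $w(x)$ in the rule after $i$ steps. It is the expected gain in utility if $x$ is answered. This gain can only decrease as more examples are answered. For rule (2), it is the mass of the labelings that agree with $g$ on $A_i$ but not at $x$. For rule (1), write $v_y=q(V_{x,y})$ and $v=\sum_y v_y$. The partial derivative of $v-\sum_y v_y^2/v$ in $v_y$ is at least $(1-v_y/v)^2\ge0$.

After $\psi_i$, run $\pi^*$ from its beginning with the same $k$, on $f$ or $g$ respectively, and add its answered queries to $A_i$. Examples already queried add nothing. A new example $x$ is answered with probability $a_r(x)$, independently of the labels and of the past. Hence
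$$\mathbb E[Z\mid\psi_i]\le U_i+N\max_{x\text{ unqueried}}a_r(x)\Delta_i(x),$$
where an empty maximum is zero.

The greedy step gains at least $\kappa$ times this maximum in expectation. Thus $\mathbb E[Z-U_{i+1}\mid\psi_0]\le(1-\kappa/N)\,\mathbb E[Z-U_i\mid\psi_0]$. Iterating, and using $U_{N'}\ge U_0$, proves the lemma. ∎

Now fix $r$. Let $\pi^*$ be optimal among policies with budget $N$ that are told $r$, and let $O_r=\mathbb E Z$ be its value. Put $d^*=\max_x d_{\mathcal F}(x)$. A single query shows that $O_r\ge\alpha d^*$. Since gains decrease and $f$ is independent of $k$, we also have $\mathbb E[Z\mid k]\le Nd^*$.

The event that the weights are inaccurate depends only on $k$ and has probability at most $\alpha\varepsilon/N$. It therefore contributes at most $\varepsilon O_r$ to $\mathbb EZ$.

The algorithm has at least $(1-\varepsilon)cN$ greedy steps. By Lemma A.1 and concavity, its value given $r$ is at least
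$$(1-e^{-(1-\varepsilon)c\kappa})(1-\varepsilon)O_r\ge(1-2\varepsilon)(1-e^{-c\kappa})O_r .$$
Averaging over $r$ and using $L^*_{\rm avg}\le\mathbb E_rO_r$ completes the proof. ∎

### A.3. Proof of Theorem 5.3

Put $N'=\lceil(1-2\varepsilon)N\rceil$. The algorithm makes at most $\varepsilon N+3^D+N'\le N$ queries. Let $\rho=1-e^{-\kappa N'/N}$, so that
$$(1-2\varepsilon)(1-e^{-\kappa})\le\rho\le1-1/e.$$

Fix the true $f$ and $r$. For a policy $\pi^*$ with budget $N$ and any labeling $g$, write $Z_g=u(A^{\pi^*}_{g,k},g)$. Choose $\pi^*$ to maximize $W=\min_g\mathbb E_{k\mid r}Z_g$. Then $W\ge L^*_{\rm worst}$.

Let $\psi_0$ be the history before the greedy stage, and let $V$ be the version space defined by the answered members of $P$. Call $\psi_0$:

- *light* if the weights are $\kappa$-accurate and $q(V)\le1/e$;
- *heavy* if they are $\kappa$-accurate, $q(V)>1/e$, and $m_V(x)\le\varepsilon$ for all $x\notin P$;
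- *bad* otherwise.

On a heavy history, $g$ agrees with $f$ on the answered members of $P$. Its values on refused members do not affect the algorithm, so we redefine $g=f$ on all of $P$.

**At most two labelings arise.** Suppose two heavy histories give $(V,g)$ and $(V',g')$ with $g\ne g'$. These labelings disagree at some $x\notin P$, so
$$q(V\cap V')\le m_V(x)+m_{V'}(x)\le2\varepsilon.$$
Three distinct labelings would give a union of mass more than $3/e-6\varepsilon>1$. Hence heavy histories give at most two labelings $g_i$. Let $p_i$ be the largest $q(V)$ among the heavy histories giving $g_i$.

We choose $\lambda_i\ge0$ summing to one such that
$$(1-1/e)(1-\lambda_ip_i)\le1-p_i. \tag{3}$$
With one labeling, take $\lambda_1=1$. With two, (3) asks that $\lambda_i\ge(1-\frac1{ep_i})/(1-\frac1e)$. These lower bounds are positive. Since $p_1+p_2\le1+2\varepsilon\le1.02$, they sum to at most $(2-\frac4{1.02e})/(1-\frac1e)<1$, so a choice exists. If there is no heavy history, take any $g_1$ and $\lambda_1=1$.

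Put $\bar Z=\sum_i\lambda_iZ_{g_i}$. The $g_i$ and $\lambda_i$ do not depend on the realized $k$, so $\mathbb E\bar Z\ge W$.

**Light and heavy histories.** Let $A$ be the final answered set. On a light history, $u(A,f)\ge1-1/e\ge\rho\,\mathbb E[\bar Z\mid\psi_0]$.

On a heavy history with labeling $g_i$, put $z=\mathbb E[Z_{g_i}\mid\psi_0]$. We have $U_0\ge1-p_i$, and the bound of Lemma A.1 is nondecreasing in $U_0$. Using (3),
$$\begin{aligned}\mathbb E[u(A,g_i)\mid\psi_0]&\ge1-p_i+\rho(z-1+p_i)_+\\&\ge\rho(1-\lambda_ip_i)+\rho\lambda_i(z-1+p_i)\\&=\rho(\lambda_iz+1-\lambda_i)\ \ge\ \rho\,\mathbb E[\bar Z\mid\psi_0].\end{aligned}$$
If $f=g_i$ on $A$, then $u(A,f)=u(A,g_i)$. Otherwise they disagree at some $x\in A\setminus P$, and $u(A,f)\ge1-m_V(x)\ge1-\varepsilon$. In both cases $u(A,f)\ge(1-\varepsilon)u(A,g_i)$.

**Bad histories.** Run the auxiliary procedure on $(f,k)$. If it stops without aborting, its version space contains $V$. By monotonicity of $m_V$, the history can then be bad only through inaccurate weights. Each answered query of the procedure removes mass more than $\varepsilon$. It therefore aborts with probability at most $\mathbb P[\mathrm{Bin}(D,\alpha)\le1/\varepsilon]\le\alpha\varepsilon^2$.

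If $P\ne\emptyset$, some example has $m_{\mathcal F}(x)>\varepsilon$, so $W\ge\alpha\varepsilon$. Bad histories then have probability at most $\alpha\varepsilon^2+\alpha\varepsilon/N\le2\varepsilon W$.

If $P=\emptyset$, bad histories have probability at most $\alpha\varepsilon/N$. Also $g_1$ gives every example a most probable label under $q$, so $\bar Z\le N\max_xm_{\mathcal F}(x)\le NW/\alpha$.

In both cases, bad histories contribute at most $2\varepsilon W$ to $\mathbb E\bar Z$. Altogether,
$$\mathbb E\,u(A,f)\ge(1-\varepsilon)\rho(1-2\varepsilon)W\ge(1-5\varepsilon)(1-e^{-\kappa})L^*_{\rm worst}.$$
This holds for every $f$ and $r$. ∎

### A.4. Proof of Proposition 6.2

We first show that a weak, randomly chosen Hadamard codeword is invisible to an adaptive policy that reads too little of it. Persistence of the feedback is essential here. For $\zeta,z\in\mathbb F_2^b$, write $\chi_\zeta(z)=(-1)^{\zeta\cdot z}$.

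**Lemma A.2.** *Under a null model, let each example $x$ be answered independently with probability $p(x)$. Let $X$ be a set of examples on which $p(x)(1-p(x))\ge\nu>0$. Give each $x\in X$ a sign $\epsilon_x\in\{\pm1\}$ and a frequency $\zeta_x\in\mathbb F_2^b$, using each frequency at most $H$ times. In the alternative model, draw $z\in\mathbb F_2^b$ uniformly and replace $p(x)$ on $X$ by $p(x)+\eta\epsilon_x\chi_{\zeta_x}(z)\in[0,1]$.*

*If a deterministic policy never makes more than $\bar t$ queries in $X$, the chi-square divergence of its alternative transcript from its null transcript is at most*
$$H\,\frac{\eta^2}{\nu}\,e^{\bar t\eta^2/\nu}.$$

*Proof.* Expectations without a subscript are under the null model. Let $x_j$ be the $j$th query, and let $R_j(z)$ be the likelihood ratio for a fixed $z$ after $j$ steps. Let $R(z)$ be its final value. A query outside $X$ leaves the ratio unchanged. A query to $x\in X$ multiplies it by
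$$1+\eta\epsilon_x\chi_{\zeta_x}(z)\,\Xi_x,\qquad \Xi_x=\frac{1-k(x)-p(x)}{p(x)(1-p(x))}.$$
Given the past, $\Xi_x$ has mean zero and variance at most $1/\nu$. So $R_j(z)^2$, divided by $1+\eta^2/\nu$ once for each query made in $X$, is a supermartingale. This gives $\mathbb ER(z)^2\le e^{\bar t\eta^2/\nu}$.

Each Fourier coefficient $\hat R_j(\zeta)=\mathbb E_z[\chi_\zeta(z)R_j(z)]$ is a martingale. The likelihood ratio of the mixture is $\hat R_j(0)$, and a query to $x\in X$ changes it by $\eta\epsilon_x\Xi_x\hat R_{j-1}(\zeta_x)$. Martingale increments are orthogonal, so
$$\mathbb E(\hat R(0)-1)^2\le\frac{\eta^2}\nu\sum_{x\in X}\sum_j\mathbb E\big[\mathbf 1\{x_j=x\}\,\hat R_{j-1}(\zeta_x)^2\big].$$

The event $\{x_j=x\}$ is determined by the first $j-1$ steps. By the conditional Jensen inequality, replacing $\hat R_{j-1}$ by $\hat R$ can only increase each term. For fixed $x$, these events are disjoint, because no query is repeated. The right side is therefore at most
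$$\frac{\eta^2}\nu H\,\mathbb E\sum_\zeta\hat R(\zeta)^2=\frac{\eta^2}\nu H\,\mathbb E_z\mathbb E R(z)^2,$$
by Parseval's identity. ∎

We use the following standard form of the hardness of Label Cover [15, 16], with regularity as in [13].

> For every $\delta>0$ there are a finite alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas to biregular bipartite graphs with sides $\mathcal V,\mathcal W$ and a function $\mathrm{pr}_{v,v_0}:\Sigma\to\Sigma$ on each edge $(v,v_0)\in\mathcal V\times\mathcal W$. An assignment $\lambda$ of symbols to vertices satisfies this edge if $\mathrm{pr}_{v,v_0}(\lambda(v))=\lambda(v_0)$. For a satisfiable formula, some assignment satisfies all edges. For an unsatisfiable one, none satisfies more than a $\delta$ fraction.

**Parameters.** Let $\mu=(\alpha+\beta)/2$. Let $\nu\in(0,\frac14]$ be the minimum of $p(1-p)$ over $|p-\mu|\le(\beta-\alpha)/4$. Define the constants
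$$T=\lceil32/\nu^2\rceil,\qquad\Lambda=4CT/\varepsilon,\qquad\delta=\varepsilon/(2T^2\Lambda^2).$$
Apply the reduction above with this $\delta$, and put $Q=|\Sigma|^T$.

A *star* is a tuple $\sigma=(v_0,v_1,\dots,v_T)$ in which $v_0\in\mathcal W$ and $v_1,\dots,v_T$ are neighbors of $v_0$, with repetitions allowed. Let $\mathcal S$ be the set of stars, which has polynomial size. In a uniform star, each of $v_1,\dots,v_T$ is uniform on $\mathcal V$, and they are independent given $v_0$. Let $\mathrm{Sat}(\sigma)$ be the set of $\tau\in\Sigma^T$ for which all the symbols $\mathrm{pr}_{v_i,v_0}(\tau_i)$ are equal.

Let $M=2^b$ be the least power of two with
$$M\ge\max(n,|\mathcal S|/\varepsilon),\qquad Q/M\le(\beta-\alpha)/4,\qquad Q\sqrt{Tb}\,M^{-1/4}\le\varepsilon .$$
Identify $[M]$ with $\mathbb F_2^b$. Put $B=M^2bh^2$ and $\eta=\nu/(2Mh)$, so that $B\eta^2=\nu^2b/4$.

**Construction.** For each $(i,v,\gamma)\in[T]\times\mathcal V\times\Sigma$, create a *block* of $B$ clues. It contains $bh^2$ clues of each type $(\xi,\zeta)\in\mathbb F_2^b\times\mathbb F_2^b$.

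An element $\omega\in\Omega$ consists of a star $\sigma=(v_0,\dots,v_T)$ and a *pad* $z_\tau\in\mathbb F_2^b$ for each $\tau\in\Sigma^T$. Thus $|\Omega|=|\mathcal S|M^Q$ is polynomial in $n$. Let $X_\tau$ be the union of the $T$ blocks $(i,v_i,\tau_i)$. A clue $x$ of type $(\xi,\zeta)$ has response probability
$$a_{s,\omega}(x)=\mu+\eta\sum_{\tau\in\mathrm{Sat}(\sigma):\ x\in X_\tau}\chi_\xi(s)\,\chi_\zeta(z_\tau). \tag{4}$$
This lies within $Q\eta\le(\beta-\alpha)/4$ of $\mu$, and remains so if any terms are omitted. Set $K_1=T|\mathcal V|M^2b$, so that $K=T|\mathcal V|B$.

**Proof of (i).** Let $\lambda$ satisfy all edges. Query all the blocks $(i,v,\lambda(v))$, which contain $K$ clues in total. For each star $\sigma'=(v_0',\dots,v_T')$ and each $s',z'\in\mathbb F_2^b$, form the score
$$\sum_x\chi_\xi(s')\,\chi_\zeta(z')\,(1-k(x)-\mu).$$
Here $x$ ranges over the $T$ blocks $(i,v'_i,\lambda(v_i'))$ and $(\xi,\zeta)$ is its type. Output the $s'$ of a largest score.

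By orthogonality of characters within each block, every score with $s'\ne s$ has mean zero. The tuple $\tau=(\lambda(v_1),\dots,\lambda(v_T))$ lies in $\mathrm{Sat}(\sigma)$, so the score of $(\sigma,s,z_\tau)$ has mean at least $TB\eta$.

By Hoeffding's inequality, a score deviates from its mean by $TB\eta/2$ in a given direction with probability at most
$$e^{-TB\eta^2/2}=e^{-T\nu^2b/8}\le M^{-4}.$$
There are $|\mathcal S|M^2$ scores, so the output is wrong with probability at most $\varepsilon$.

**Proof of (ii).** By conditioning on the coins, we may take the policy to be deterministic. A set of queried clues *overloads* a star $\sigma$ if it contains more than $2B$ clues of $X_\tau$ for some $\tau\in\mathrm{Sat}(\sigma)$.

*Step 1: any set of at most $CK$ clues overloads at most an $\varepsilon/2$ fraction of the stars.*

Let $F_i(v,\gamma)\in[0,1]$ be the fraction of block $(i,v,\gamma)$ in the set, and let $F_i(v)=\sum_\gamma F_i(v,\gamma)$. For a uniform star, $\mathbb E\sum_iF_i(v_i)\le CT$. By Markov's inequality, all but an $\varepsilon/4$ fraction of the stars have $F_i(v_i)\le\Lambda$ for every $i$. Call these stars *ordinary*.

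Choose independent random assignments $\lambda_1,\dots,\lambda_T:\mathcal V\to\Sigma$ such that $\mathbb P[\lambda_i(v)=\gamma]\ge F_i(v,\gamma)/\Lambda$ whenever $F_i(v)\le\Lambda$. An ordered pair $i\ne j$ *agrees* on a star if
$$\mathrm{pr}_{v_i,v_0}(\lambda_i(v_i))=\mathrm{pr}_{v_j,v_0}(\lambda_j(v_j)).$$
For any fixed assignments, a pair agrees on at most a $\delta$ fraction of the stars. Indeed, this fraction is the expected fraction of satisfied edges when $\mathcal V$ is assigned by $\lambda_i$ and each $v_0$ receives the projection of $\lambda_j$ from a random neighbor.

Suppose an ordinary star is overloaded through $\tau$. The numbers $y_i=F_i(v_i,\tau_i)\in[0,1]$ sum to more than $2$, so
$$\sum_{i\ne j}y_iy_j\ge\Big(\sum_iy_i\Big)^2-\sum_iy_i>2 .$$
The expected number of pairs agreeing on this star thus exceeds $2/\Lambda^2$. Such stars form at most a $T^2\delta\Lambda^2/2=\varepsilon/4$ fraction, which proves Step 1.

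*Step 2: the signal is invisible until the star is overloaded.*

Fix $s$ and $\sigma$. Truncate the policy so that it stops just before any query that would overload $\sigma$. Starting from the constant probability $\mu$, add the terms of (4) one tuple $\tau$ at a time.

For each addition, condition on the pads already introduced. Apply Lemma A.2 with $X=X_\tau$, $\epsilon_x=\chi_\xi(s)$, $H=TB/M$ and $\bar t=2B$. The chi-square divergence is at most
$$\frac{T\nu b}{4M}\,e^{\nu b/2}\le\frac{Tb}{\sqrt M}.$$
Total variation distance is at most half the square root of this quantity, and averaging over the earlier pads cannot increase it. There are at most $Q$ additions. So the truncated transcript is within $\frac12Q\sqrt{Tb}\,M^{-1/4}\le\varepsilon/2$ of its null version.

*Step 3: removing the truncation.*

For the original policy, let $\mathbb P_0$ be the null transcript law, and let $\mathbb P_{s,\sigma}$ be the law with uniform pads. A complete transcript that does not overload $\sigma$ has the same probability for the original and truncated policies, in either model. Hence
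$$\mathrm{TV}(\mathbb P_0,\mathbb P_{s,\sigma})=\sum_\psi\big(\mathbb P_0(\psi)-\mathbb P_{s,\sigma}(\psi)\big)_+\le\mathbb P_0[\sigma\text{ is overloaded}]+\varepsilon/2 .$$
The law $\mathbb P_0$ does not depend on $\sigma$. By Step 1, the first term on the right averages to at most $\varepsilon/2$ over $\sigma$. Convexity of total variation now gives (ii). ∎

### A.5. Proof of Theorem 6.1

We use Feige's theorem in the form of [14, Proposition 3.2].

> For every $0<\varepsilon<1/e$ and $C'>1$, there is a polynomial-time map from 3-CNF formulas to a universe, a family of subsets and an integer $\ell_0$, with the following properties. If the formula is satisfiable, $\ell_0$ of the sets cover the universe. Otherwise, for every $j\le C'\ell_0$, any $j$ sets cover at most a $1-e^{-j/\ell_0}+\varepsilon$ fraction.

With $C'=\ln(1/\varepsilon)$, the bound holds for all $j$, since it is trivial for $j>C'\ell_0$. By concavity, taking disjoint copies preserves both properties with $\ell_0$ replaced by any multiple $\ell$. We also add the empty set to the family.

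We first prove (b) for $\alpha<\beta$. Suppose an algorithm achieves a ratio $\rho>1-e^{-c\alpha/\beta}$. Choose $\varepsilon\le\frac1{10}$, the reciprocal of an integer, so small that
$$\rho(1-4\varepsilon)>1-\exp\Big(-\frac{c\alpha}{\beta(1-3\varepsilon)}\Big)+3\varepsilon. \tag{5}$$

**The instance.** Given $\varphi$ of length $n$, apply both the coverage reduction and Proposition 6.2, the latter with $C=c/\varepsilon$. Put
$$N=K/\varepsilon,\qquad J=\frac{cN}{\varepsilon M},\qquad\ell=\beta(1-3\varepsilon)N .$$
Choose $h\le\mathrm{poly}(n)$ so that $cN$, $J$ and $\ell/\ell_0$ are integers and $N^{\theta-1}\ge c|\Omega|/\varepsilon$. Scale the coverage instance to this $\ell$, and call its universe $\mathcal U$.

The pool consists of the clues and of $MJ$ *groups*, indexed by $[M]\times[J]$. Each group contains $N$ examples for every set in the family.

The labeling $f_0$ is identically $1$ and has prior mass $1-\varepsilon$. For each $o\in\mathcal U$, the labeling $f_o$ has mass $\varepsilon/|\mathcal U|$. It gives the label $2$ to the examples whose set contains $o$, and the label $1$ to all others, including the clues.

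The abstention prior is uniform over triples $(s,\omega,j)\in[M]\times\Omega\times[J]$. The response probability is $a_{s,\omega}$ on the clues, $\beta$ on group $(s,j)$, and $\alpha$ on all other groups. Thus
$$|\mathcal R|\le c|\Omega|N/\varepsilon\le N^\theta. \tag{6}$$
The instance has polynomial size, lies in $\mathcal I(\alpha,\beta,\theta)$, and has $N\ge n$.

**Utility and coverage.** Fix a policy $\pi$, its coins, and $k$. Let $\phi$ be the fraction of $\mathcal U$ covered by the sets of the answered examples in the run on $f_0$. That run has utility $\varepsilon\phi$.

On any other labeling, either the run is identical and has the same utility, or a label $2$ is returned and the utility is at least $1-\varepsilon$. For $f_o$, the second case occurs exactly when $o$ is covered, and these labelings have total mass $\varepsilon\phi$. Therefore
$$2\varepsilon(1-\varepsilon)\phi\le\mathbb E_f\,u(A^\pi_{f,k},f)\le2\varepsilon\phi,\qquad u(A^\pi_{f,k},f)\ge\varepsilon\phi\ \text{ for all }f. \tag{7}$$
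Let $\Phi(\pi)$ be the expectation of $\phi$ over $r$, $k$ and the coins. Then
$$L_{\rm avg}(\pi)\le2\varepsilon\Phi(\pi),\qquad L_{\rm worst}(\pi)\le\varepsilon\Phi(\pi). \tag{8}$$

**Satisfiable formulas.** Consider the following policy with budget $N$. For large $n$ and every $r$, each stage fails with probability at most $\varepsilon$, given that the earlier stages succeed.

1. Query $K=\varepsilon N$ clues and recover $s$, using Proposition 6.2(i).
2. In each of the $J$ groups with first index $s$, query $t'=\lceil2(\beta-\alpha)^{-2}\ln(J/\varepsilon)\rceil$ copies of the empty set. Select the group with the most answers. Hoeffding's inequality bounds the error by $Je^{-t'(\beta-\alpha)^2/2}\le\varepsilon$. The cost is $Jt'=O(N\log N/M)\le\varepsilon N$, because $M\ge n$ and $\log N=o(n)$.
3. In the selected group, go through the $\ell$ sets of a cover, querying copies of each until one is answered. Allow $(1-2\varepsilon)N$ queries. This many queries yield $\ell+\beta\varepsilon N$ answers in expectation, so the stage fails with probability at most $e^{-2\beta^2\varepsilon^2N}\le\varepsilon$.

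Thus $\phi=1$ with probability at least $1-3\varepsilon$, for every $r$. By (7), $L^*_{\rm avg}\ge2\varepsilon(1-4\varepsilon)$ and $L^*_{\rm worst}\ge\varepsilon(1-4\varepsilon)$. For either objective, (8) shows that the assumed algorithm has
$$\Phi(\pi)\ge\rho(1-4\varepsilon). \tag{9}$$

**Unsatisfiable formulas.** Let $\pi$ be any policy with budget $cN=CK$, run on $f_0$. We compare the real experiment with two others. In experiment A, every group has response probability $\alpha$ and the clues are unchanged. In experiment B, every group has response probability $\alpha$ and every clue has response probability $(\alpha+\beta)/2$.

In B, the transcript is independent of $(s,j)$. The policy therefore touches group $(s,j)$ with probability at most $cN/(MJ)=\varepsilon$.

In A and B, feedback from the groups can be simulated with private coins. Applying Proposition 6.2(ii) for each $s$ shows that, in A, the policy touches group $(s,j)$ with probability at most $2\varepsilon$. The real experiment can be coupled with A so that the runs coincide unless this happens.

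In A, the expected number of answered group examples is at most $\alpha cN$. By the coverage bound and Jensen's inequality, the expected coverage in A is at most $1-e^{-\alpha cN/\ell}+\varepsilon$. Hence
$$\Phi(\pi)\le1-\exp\Big(-\frac{c\alpha}{\beta(1-3\varepsilon)}\Big)+3\varepsilon. \tag{10}$$

**Deciding the formula.** By (5), the bounds (9) and (10) are separated by a positive constant. We can sample $r$ and $k$, run the algorithm on $f_0$, and compute $\phi$, all in polynomial time. A constant number of such runs decides satisfiability with bounded error. So NP ⊆ BPP, which implies NP = RP. This proves (b) for $\alpha<\beta$.

**Part (a).** Omit the clues and keep a single group with response probability $\beta$. Take any polynomially bounded $N\ge n$ for which $cN$, $\varepsilon N$ and $\ell/\ell_0$ are integers. Stage 3 alone gives (9). The coverage bound and Jensen's inequality give (10) with $\alpha$ replaced by $\beta$. The same decision procedure proves (a), and hence also (b) and (c) when $\alpha=\beta$.

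**Part (c).** For $\alpha<\beta$, repeat the proof of (b) with $h=2^{\Theta(\sqrt n)}$. Then $\log N=\Theta(\sqrt n)=o(n)$, so stage 2 still fits in its budget. Since $|\Omega|$ is polynomial in $n$ and independent of $h$, the first inequality of (6) gives $|\mathcal R|\le N(\log N)^d$ for a constant $d$. The construction and the simulations take time $2^{O(\sqrt n)}$, contradicting the assumption. ∎
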